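# Sharp local rates of the randomized subspace regularized Newton method at degenerate minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized subspace regularized Newton method of Fuji, Poirion and Takeda is known to converge locally linearly under a growth condition of order $\rho<3$. Imposed on a neighborhood of the minimizer, that condition excludes singular Hessians. We determine the local rate of the same method for smooth non-convex functions with growth of order $4$, allowing singular Hessians and non-isolated minimizers. Let $s$ be the subspace dimension and $r<n$ the rank of the Hessian at the minimizers. The expected error decreases linearly if $s>r$. It is $O(k^{-4})$ if $s=r$, $O((k\log k)^{-2})$ if $s=r-1$, and $O(k^{-2})$ if $s\le r-2$. For every such function with a unique minimizer, the three sub-linear rates are worst-case optimal among random subspace methods obeying Armijo's rule. For $s>r$, an adaptive variant has an explicit rate proportional to $(s-r)/(n-r)$, and no subspace descent method improves this dependence. For growth of any order above $4$, linear convergence can fail for every $s<n$.

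## 1. Introduction

Second-order methods are attractive on badly conditioned problems, but forming and inverting a large Hessian is expensive. Random subspace methods reduce this cost by taking each step in a freshly drawn subspace of dimension $s$. We ask how large $s$ must be to retain the benefit of second-order information for

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is twice continuously differentiable, possibly non-convex, and has a singular Hessian at the solution.

For convex problems, the randomized subspace Newton method [10] and its cubic counterpart [12] converge linearly under strong convexity assumptions. Their rates are governed by an expected projection matrix, for which Dereziński and Rebrova [6] obtained sharp estimates. For non-convex problems, Fuji, Poirion and Takeda [9] introduced the randomized subspace regularized Newton method (RS-RNM),

$$d_k=-P_k^{\mathsf T}\big(P_k\nabla^2f(x_k)P_k^{\mathsf T}+\eta_kI_s\big)^{-1}P_k\nabla f(x_k),\qquad x_{k+1}=x_k+t_kd_k,$$

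with Gaussian $P_k\in\mathbb R^{s\times n}$. Their main local theorem [9, Section 5.1] gives linear convergence to a strict local minimizer $\bar x$. It assumes that $r=\operatorname{rank}\nabla^2f(\bar x)$ is at least a fixed fraction of $n$, that $s/n$ is small, and that

$$f(x_k)-f(\bar x)\ge\tilde C\|x_k-\bar x\|^\rho\quad\text{for some }\rho<3.\tag{1.2}$$

A function with Lipschitz Hessian grows at most cubically along $\ker\nabla^2f(\bar x)$. Hence (1.2) can hold on a whole neighborhood only if $r=n$. For $r<n$ it is a hypothesis on the random trajectory.

Later work on non-convex subspace methods improved the global complexity [3, 13, 19]. The local results of Higuchi, Poirion and Takeda [13] assume that the Hessian is positive definite, or that $f$ is strongly convex on an effective subspace. The super-linear result in [9, Section 5.3] assumes a Lipschitz error bound. None of these local results covers even $f(u,y)=\|u\|^2+\|y\|^4$.

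In this paper we replace (1.2) by growth of order $4$, remove the restrictions on $r$ and $s$, and allow non-isolated minimizers. We show that RS-RNM, with regularization exponent $\gamma=1$, satisfies locally

$$\mathbb E[f(x_k)-f(\bar x)]\le C\cdot\begin{cases}(1-c)^k,&s\ge r+1,\\ k^{-4},&s=r,\\ (k\log k)^{-2},&s=r-1,\\ k^{-2},&s\le r-2\end{cases}\tag{1.3}$$

(Theorem 5.6). If the growth has order below $4$, the rate is linear for every $s$, with a better constant than in [9] (Proposition 5.8). For $s>r$, a variant with adaptive regularization attains $c$ of order $(s-r)/((n-r)\kappa)$, where $\kappa$ is a fourth-order condition number (Theorem 5.10).

We then prove that these results are sharp. The three sub-linear rates are the exact worst-case rates for each function with a unique degenerate minimizer and fourth-order growth (Theorem 5.12). No subspace descent method can lower the threshold $s=r+1$ or improve the factor $(s-r)/(n-r)$ (Theorem 5.13). Nor can the growth order be raised above $4$ (Proposition 5.14). The price is additional smoothness: we assume that $f$ is $C^5$ near the minimizers.

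Section 2 discusses related work and proves three lemmas on random projections. Section 3 states the algorithms, and Section 4 records their global behavior. Section 5 contains the local analysis. Section 6 gives an application and discusses the parameters, and Section 7 concludes.

## 2. Preliminaries

**Notation.** The matrix $P\in\mathbb R^{s\times n}$, $1\le s\le n$, has independent $\mathrm N(0,1/s)$ entries. The subspace $V=\operatorname{Range}(P^{\mathsf T})$ is uniformly distributed and independent of $PP^{\mathsf T}$. Given $\bar H\succeq0$, we put $\|v\|_{\bar H}^2=v^{\mathsf T}\bar Hv$ and write $\Pi_1,\Pi_0$ for the orthogonal projections onto its range and kernel. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $f,n,s$ and the algorithm's parameters, but not on the current point or on $k$. We write $a\asymp a'$ if $ca'\le a\le Ca'$.

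### 2.1. Related optimization algorithms for degenerate minimizers

Fast local convergence of regularized Newton methods is usually derived from a local error bound [16]. For $C^2$ functions this is equivalent to quadratic growth and to the Polyak–Łojasiewicz (PL) inequality [15]. Analyses based on the Łojasiewicz inequality give linear convergence of cubic regularization up to exponent $2/3$ [14], whereas $\|x\|^4$ has exponent $3/4$. At singular roots, Newton's method converges linearly from suitable starlike domains under additional regularity conditions [8, 11].

Our assumption, fourth-order growth with constant Hessian rank on the solution set, comes from Davis, Drusvyatskiy and Jiang [5]; see also [4]. They show that full-space gradient descent with occasional Polyak steps needs $O(\log^2(1/\varepsilon))$ gradients. Their observation that $f$ behaves like a power function along a "ravine" motivates our Lemma 5.2, although we do not construct the ravine. Damping of size $\sqrt{f-\min f}$, the natural scale in our proofs, appears for matrix factorization in [18].

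### 2.2. Properties of random projection

For $A\succ0$ let $\mathcal R(A)=P^{\mathsf T}(PAP^{\mathsf T})^{-1}P$. Then

$$g^{\mathsf T}\mathcal R(A)g=\max_{0\ne v\in V}\frac{(g^{\mathsf T}v)^2}{v^{\mathsf T}Av}.\tag{2.1}$$

Thus $\mathcal R(A)$ depends only on $V$, decreases as $A$ increases, and satisfies $\mathcal R(A)\preceq A^{-1}$. The first lemma is in the spirit of [6]. We include a proof because we need it down to $s=r+1$.

**Lemma 2.1.**

*(i) For every $A\succ0$, $\ \mathbb E\mathcal R(A)\succeq\big(2A+\frac{\operatorname{tr}A}{s}I\big)^{-1}$.*

*(ii) If $A=\bar H+bI$, where $b>0$ and $\bar H\succeq0$ has rank $r<s$, then $\mathbb E\mathcal R(A)\succeq\frac{s-r}{3(n-r)}A^{-1}$.*

*Proof.* We may take $A=\operatorname{diag}(a_i)$. The law of $V$ is invariant under coordinate sign changes, so $\mathbb E\mathcal R(A)$ is diagonal. The vector $v=P^{\mathsf T}Pe_i\in V$ has $\mathbb Ev_i=1$, $\mathbb Ev_i^2=1+2/s$, and $\mathbb Ev_j^2=1/s$ for $j\ne i$. By (2.1) and the Cauchy–Schwarz inequality,

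$$\mathbb E\mathcal R(A)_{ii}\ge\frac{(\mathbb Ev_i)^2}{\mathbb E\,v^{\mathsf T}Av}=\frac1{(1+1/s)a_i+\operatorname{tr}A/s}.$$

This proves (i).

For (ii), let $E_i=\ker\bar H+\mathbb Re_i$, of dimension $n'\in\{n-r,n-r+1\}$. The intersection $V\cap E_i$ is a uniform subspace of $E_i$ of dimension $s'=s-n+n'$, and $s'/n'\ge(s-r)/(n-r)$. The restriction of $A$ to $E_i$ has trace at most $n'a_i$. Restricting the maximum in (2.1) to $V\cap E_i$ and applying (i) in $E_i$ gives $\mathbb E\mathcal R(A)_{ii}\ge1/((2+n'/s')a_i)\ge s'/(3n'a_i)$. ∎

When $s\le r<n$, the subspace $V$ almost surely meets $\ker\bar H$ only at $0$. Progress then depends on how close it comes to the kernel. Define

$$Z=\max_{0\ne v\in V}\frac{\|v\|^2}{\|\Pi_1v\|^2},\qquad \pi(b)=\begin{cases}\sqrt b,&s=r,\\ b\log(1/b),&s=r-1,\\ b,&s\le r-2.\end{cases}\tag{2.2}$$

**Lemma 2.2.** *Let $\bar H\succeq0$ have rank $r$, with $s\le r<n$ and positive eigenvalues in $[\lambda_-,\lambda_+]$. Fix $a>0$ and put $A=\bar H+bI$. For all small $b>0$,*

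$$\mathbb E\min\{1,bZ\}\le C\pi(b),\qquad \mathbb E\big[\mathcal R(A)\mathbf 1_{\{bZ\le a\}}\big]\succeq c\,\pi(b)A^{-1}.$$

*The constants and the range of $b$ depend only on $n,r,s,a,\lambda_\pm$.*

*Proof.* Let $q=r-s+1$. Write $V$ as the range of a standard Gaussian matrix whose blocks $G_1\in\mathbb R^{r\times s}$ and $G_0\in\mathbb R^{(n-r)\times s}$ correspond to $\Pi_1$ and $\Pi_0$. Then

$$Z-1=\|G_0(G_1^{\mathsf T}G_1)^{-1}G_0^{\mathsf T}\|.$$

The reciprocal of $[(G_1^{\mathsf T}G_1)^{-1}]_{11}$ is the squared distance from the first column of $G_1$ to the span of the others, so it has law $\chi_q^2$. By rotation invariance, each diagonal entry of the displayed matrix is therefore distributed as a ratio $\chi_s^2/\chi_q^2$ of independent variables. Such a ratio has tail of order $t^{-q/2}$. The norm of a positive semidefinite matrix lies between any diagonal entry and the trace. Hence

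$$\mathbb P(Z>t)\asymp t^{-q/2}\qquad(t\ge1).\tag{2.3}$$

The first claim follows from $\mathbb E\min\{1,bZ\}=b\int_0^{1/b}\mathbb P(Z>t)\,dt$.

Let $\mathcal E=\{bZ\le a\}$. By (2.3), for a sufficiently small fixed $a'>0$,

$$\mathbb E[(Z-1)\mathbf 1_{\mathcal E}]=\int_1^{a/b}\big(\mathbb P(Z>t)-\mathbb P(Z>a/b)\big)dt\ge c\int_1^{a'/b}t^{-q/2}dt\ge c\,\frac{\pi(b)}b.$$

For $b\le1$ we have $A\preceq A':=(\lambda_++1)\Pi_1+b\Pi_0$. Invariance under orthogonal maps commuting with $\Pi_1$ gives $\mathbb E[\mathcal R(A')\mathbf 1_{\mathcal E}]=p_1\Pi_1+p_0\Pi_0$ for some scalars $p_1,p_0$.

Let $v$ attain the maximum in (2.2), with $\|\Pi_1v\|=1$ and hence $\|\Pi_0v\|^2=Z-1$. On $\mathcal E$ we have $v^{\mathsf T}A'v\le\lambda_++1+a$, so $\mathcal R(A')\succeq c\,vv^{\mathsf T}$ by (2.1). Taking the trace of each block yields $p_1\ge c\,\mathbb P(\mathcal E)\ge c$ and $p_0\ge c\,\pi(b)/b$. The second claim follows, since $A^{-1}\preceq\lambda_-^{-1}\Pi_1+b^{-1}\Pi_0$ and $\pi(b)\le1$. ∎

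The last lemma bounds a regularized oblique projection uniformly over all symmetric matrices, however ill-conditioned or indefinite. It adapts the determinant expansion used for positively weighted least squares in [1]. We also use the Carbery–Wright inequality [2]: a non-zero polynomial $p$ of degree at most $D$ in independent Gaussian variables satisfies

$$\mathbb P\big(|p|\le\varepsilon\|p\|_{L^2}\big)\le CD\varepsilon^{1/D}\qquad(\varepsilon>0),$$

with $C$ absolute.

**Lemma 2.3.** *Let $H$ be symmetric, $c_1>1$ and $\nu>0$. Put $B=PHP^{\mathsf T}$, $\Lambda=\max\{0,-\lambda_{\min}(B)\}$ and $M=B+(c_1\Lambda+\nu)I$. Then*

$$\mathbb P\big(\|P^{\mathsf T}M^{-1}PH\|>t\big)\le Ct^{-1/(4s)}\qquad(t\ge1),$$

*where $C$ depends only on $n,s,c_1$.*

*Proof.* By rotation invariance, take $H=\operatorname{diag}(\lambda_i)$. Since $M^{-1}$ is continuous in $H$, Fatou's lemma allows us to assume that all $\lambda_i\ne0$. For an index set $J$ of size $s$, let $P_J$ consist of the corresponding columns of $P$, and put $\lambda_J=\prod_{i\in J}\lambda_i$ and $\lambda_*=\max_J|\lambda_J|$. The Cauchy–Binet formula gives

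$$\det B=\sum_J\lambda_J(\det P_J)^2.$$

The polynomials $(\det P_J)^2$ are linearly independent, as one sees by evaluating them at coordinate selection matrices. Equivalence of norms on their span gives $\|\det B\|_{L^2}\ge c\lambda_*$, with $c=c(n,s)$. By the Carbery–Wright inequality,

$$\mathbb P\big(|\det B|\le\lambda_*/\sqrt t\big)\le Ct^{-1/(4s)}.$$

By Cramer's rule, $(B^{-1}PH)_{ij}\det B=\det(PH\tilde P^{\mathsf T})$, where $\tilde P$ is $P$ with its $i$-th row replaced by $e_j^{\mathsf T}$. By Cauchy–Binet again, this is at most $C\lambda_*(1+\|P\|)^{2s}$ in absolute value. Moreover, diagonalizing $B$ shows that $\|M^{-1}B\|\le\max\{1,1/(c_1-1)\}$. Therefore

$$\|P^{\mathsf T}M^{-1}PH\|\le C(1+\|P\|)^{2s+1}\frac{\lambda_*}{|\det B|}.$$

The factor $C(1+\|P\|)^{2s+1}$ exceeds $\sqrt t$ with probability at most $C/\sqrt t$, by Markov's inequality. A union bound finishes the proof. ∎

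## 3. Randomized subspace regularized Newton method

Write $g_k=\nabla f(x_k)$ and $H_k=\nabla^2f(x_k)$. Let $P_k$ be independent copies of $P$, with row spaces $V_k$. Fix $c_1>1$, $c_2>0$, $\alpha\in(0,1/2)$ and $\beta\in(0,1)$. If $g_k=0$, both algorithms below take the zero step.

> **Algorithm 1** (RS-RNM [9]). For $k=0,1,\dots$:
> 1. Set $\Lambda_k=\max\{0,-\lambda_{\min}(P_kH_kP_k^{\mathsf T})\}$ and $\eta_k=c_1\Lambda_k+c_2\|g_k\|^\gamma$.
> 2. Set $M_k=P_kH_kP_k^{\mathsf T}+\eta_kI_s$ and $d_k=-P_k^{\mathsf T}M_k^{-1}P_kg_k$.
> 3. Take the largest $t_k\in\{1,\beta,\beta^2,\dots\}$ with $f(x_k+t_kd_k)\le f(x_k)+\alpha t_kg_k^{\mathsf T}d_k$, and set $x_{k+1}=x_k+t_kd_k$.

Any $\gamma\ge0$ is allowed in [9]. **We take $\gamma=1$ throughout**, and discuss this choice in Section 6.2.

To obtain explicit constants, we also consider a variant that backtracks on the regularization instead of the step size. This is the classical Levenberg–Marquardt device; see [17] for a full-space regularized Newton method of this type.

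> **Algorithm 2** (RS-RNM with adaptive regularization). Set $\nu_0=\|g_0\|$. For $k=0,1,\dots$:
> 1. Let the rows of $Q_k$ be an orthonormal basis of $V_k$. Set $B_k=Q_kH_kQ_k^{\mathsf T}$ and $\Lambda_k=\max\{0,-\lambda_{\min}(B_k)\}$.
> 2. For $\nu=\nu_k,2\nu_k,4\nu_k,\dots$, compute $d=-Q_k^{\mathsf T}(B_k+(c_1\Lambda_k+\nu)I_s)^{-1}Q_kg_k$, until $f(x_k+d)\le f(x_k)+\alpha g_k^{\mathsf T}d$.
> 3. Set $x_{k+1}=x_k+d$ and $\nu_{k+1}=\nu/2$.

Neither algorithm uses the optimal value, the rank or any smoothness constant. Every direction they compute satisfies

$$\mu^2:=-g_k^{\mathsf T}d\ge\max\{0,\,d^{\mathsf T}H_kd\}.\tag{3.1}$$

In Algorithm 2 we also have $\mu^2\ge\nu\|d\|^2$.

## 4. Global convergence properties

Global convergence of Algorithm 1 for every $\gamma\ge0$ is treated in [9, Section 4.1]. The $O(\varepsilon^{-2})$ complexity bound of [9] requires $\gamma\le1/2$. The following standard argument shows that Algorithm 2 retains that order.

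**Proposition 4.1.** *Suppose that $f\ge f^*$ and that $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$. Let $g_0\neq0$ and $\bar\nu=\max\{\nu_0,2L\}$. Algorithm 2 satisfies*

$$\mathbb E\min_{j<k}\|g_j\|^2\le\frac ns\cdot\frac{((1+c_1)L+\bar\nu)(f(x_0)-f^*)}{\alpha k},$$

*and its first $k$ iterations use at most $2k+\log_2(\bar\nu/\nu_0)$ trial steps.*

*Proof.* If $\nu\ge L$, then $f(x_k+d)\le f(x_k)-\mu^2+\frac L2\|d\|^2\le f(x_k)-\mu^2/2$, so the trial is accepted. By induction, every accepted $\nu$ is at most $\bar\nu$. Iteration $j$ therefore decreases $f$ by at least $\alpha\|Q_jg_j\|^2/((1+c_1)L+\bar\nu)$. Since $\mathbb EQ_j^{\mathsf T}Q_j=\frac snI$, summing gives the first claim. Iteration $j$ uses $2+\log_2(\nu_{j+1}/\nu_j)$ trials, which gives the second. ∎

## 5. Local convergence

We first describe $f$ near a degenerate minimizer. We then prove the upper bounds, and finally the matching lower bounds. Except in Proposition 5.14, the following assumption is in force.

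**Assumption 5.1.** There are a non-empty compact set $S$, a value $\bar f$ and constants $R_0,\tilde C>0$ such that, with $\mathcal N=\{x:\operatorname{dist}(x,S)\le R_0\}$:

(i) $f$ is $C^5$ on an open set containing $\mathcal N$;

(ii) $f=\bar f$ on $S$, and $F(x):=f(x)-\bar f\ge\tilde C\operatorname{dist}(x,S)^4$ on $\mathcal N$;

(iii) $\nabla^2f$ has the same rank $r$ at all points of $S$.

For a single minimizer, (iii) is automatic. Growth of any order $\rho<4$ implies (ii). By compactness and (iii), the positive eigenvalues of the Hessians on $S$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$.

Let $L_4\ge\tilde C$ bound the operator norm of $D^4f$ on $\mathcal N$, and put

$$\kappa=L_4/\tilde C,\qquad m=\frac6{1-2\alpha},\qquad\mathcal N_\delta=\{x\in\mathcal N:F(x)\le\delta\}.$$

All statements below hold for sufficiently small $\delta>0$. The symbols $O(\cdot)$ and $o(\cdot)$ are uniform over $x\in\mathcal N$ as $F(x)\to0$.

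### 5.1. Estimates near a degenerate minimizer

Fix $x\in\mathcal N_\delta\setminus S$ and a nearest point $z\in S$. Write $F=F(x)$, $g=\nabla f(x)$, $H=\nabla^2f(x)$, $\bar H=\nabla^2f(z)$, and

$$h=x-z,\qquad u=\Pi_1h,\qquad y=\Pi_0h,\qquad b=\sqrt{\kappa L_4F},\qquad A=\bar H+bI.$$

The growth condition gives

$$L_4\|h\|^2\le b,\qquad L_4\|h\|^4\le b\|h\|^2\le\kappa F.\tag{5.1}$$

**Lemma 5.2.**

*(i) $\|u\|_{\bar H}^2\le6\kappa F$, $\ F=O(\|u\|^2+\|h\|^4)$ and $\|g\|=O(\sqrt F)$.*

*(ii) $\frac12\bar H-3bI\preceq H\preceq\frac32\bar H+3bI$.*

*(iii) $g^{\mathsf T}A^{-1}g\ge F/(2\kappa)$.*

*(iv) There is a vector $\tilde w$ with $\|\tilde w\|\le C\|h\|$ and $\|g-H\tilde w\|\le C\|g\|\|h\|$.*

*Proof.* Let $T=D^3f(z)$ and $U=D^4f(z)$. A multilinear form with one argument omitted is read as a vector. For $v\in\ker\bar H$ and $p\in\mathbb R^n$,

$$0\le F(z+tv+t^2p)=\tfrac{t^3}6T[v,v,v]+t^4\big(\tfrac12\|p\|_{\bar H}^2+\tfrac12T[p,v,v]+\tfrac1{24}U[v]^4\big)+O(|t|^5).$$

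Hence the coefficient of $t^3$ vanishes and that of $t^4$ is non-negative. Replace $p$ by its scalar multiples and take the discriminant. Since a symmetric bilinear form has the same norm as its quadratic form, we obtain

$$|T[p,v,v']|\le\sqrt{L_4/3}\,\|p\|_{\bar H}\|v\|\|v'\|\qquad(v,v'\in\ker\bar H).\tag{5.2}$$

In particular, $T$ vanishes when all three arguments lie in $\ker\bar H$.

(i) Put $N=\|u\|_{\bar H}^2+L_4\|h\|^4$. Taylor's formula gives

$$F=\tfrac12\|u\|_{\bar H}^2+\tfrac12T[u,y,y]+\tfrac1{24}U[y]^4+O(\|h\|N),\tag{5.3}$$

because the omitted terms are $O(\|u\|^2\|h\|+\|u\|\|h\|^3+\|h\|^5)$. Thus $F=O(N)$. By (5.2), $\frac12|T[u,y,y]|\le\frac14\|u\|_{\bar H}^2+\frac1{12}L_4\|h\|^4$. Consequently

$$F\ge\tfrac14N-\tfrac38L_4\|h\|^4-o(N),$$

and (5.1) yields $N\le(\frac{11}2+o(1))\kappa F\le6\kappa F$. In particular $\|u\|=O(F^{1/2})$ and $\|h\|=O(F^{1/4})$. Hence $g=\bar Hu+O(\|h\|^2)=O(\sqrt F)$.

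(ii) For $v\in\mathbb R^n$ put $v_i=\Pi_iv$. By Taylor's formula and (5.1), $v^{\mathsf T}(H-\bar H)v$ differs by at most $\frac12b\|v\|^2$ from

$$T[h,v,v]=T[u,v_0,v_0]+2T[v_1,y,v_0]+2T[u,v_0,v_1]+T[h,v_1,v_1].$$

By (5.1), (5.2) and (i), the first term is at most $\sqrt2\,b\|v\|^2$ in absolute value. The second is at most $2\sqrt{b/3}\,\|v\|_{\bar H}\|v\|\le\frac13\|v\|_{\bar H}^2+b\|v\|^2$. Since $\|u\|=O(b)$ and $\|h\|=O(\sqrt b)$, the last two are $O(\sqrt b)\,v^{\mathsf T}Av$. The claim follows from $\frac13<\frac12$ and $\sqrt2+\frac32<3$.

(iii) The leading part of (5.3) is homogeneous of degree one when $u$ has weight $1/2$ and $y$ has weight $1/4$. We use the corresponding Euler identity. Define

$$w=\tfrac12u+\tfrac14y,\qquad\xi=\bar Hu+\tfrac12T[y,y],\qquad\zeta=T[u,y]+\tfrac16U[y]^3.$$

Then $\xi=O(F^{1/2})$ and $\zeta=O(F^{3/4})$, and $\xi\in\operatorname{Range}\bar H$ by (5.2). Expanding the gradient and the Hessian at $z$ gives

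$$g=\xi+\zeta+O(F),\qquad Hw=\tfrac12\xi+\tfrac34\zeta+O(F).\tag{5.4}$$

Here the omitted terms are $O(\|u\|^2+\|u\|\|h\|^2+\|h\|^4)$. Comparing with (5.3),

$$g^{\mathsf T}w=\tfrac12\xi^{\mathsf T}u+\tfrac14\zeta^{\mathsf T}y+O(F^{5/4})=F+O(F^{5/4}).\tag{5.5}$$

Also $w^{\mathsf T}Aw\le\frac14(\|u\|_{\bar H}^2+b\|h\|^2)\le\frac74\kappa F$. Now use $g^{\mathsf T}A^{-1}g\ge(g^{\mathsf T}w)^2/(w^{\mathsf T}Aw)$.

(iv) Since $\|w\|\le\|h\|/2$, (5.5) gives $F\le\|g\|\|h\|$. Hence $F^{3/4}=O(\|g\|)$, and (5.4) gives $\xi=O(\|g\|)$. Take $\tilde w=\frac43w+\frac13\bar H^\dagger\xi$, where $\dagger$ denotes the pseudoinverse. Then $\tilde w=O(\|h\|)$. By (5.4) and $\|H-\bar H\|=O(\|h\|)$,

$$H\tilde w=\xi+\zeta+O(F+\|h\|\|\xi\|)=g+O(\|g\|\|h\|).\qquad∎$$

The usual Lipschitz bound on the cubic Taylor term is too weak to control the line search here. We instead bound that term using $F\ge0$, an idea familiar from the work of Fefferman and Phong [7] on non-negative functions.

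**Lemma 5.3.** *Let $d$ satisfy $\mu^2:=-g^{\mathsf T}d>0$ and $\mu^2\ge d^{\mathsf T}Hd$. If*

$$0<t\le\min\Big\{1,\frac{\mu^2}{mb\|d\|^2}\Big\},$$

*then $x+td\in\mathcal N$ and $f(x+td)\le f(x)-\alpha t\mu^2$. Moreover,*

$$\alpha\,g^{\mathsf T}A^{-1}g\le mF.\tag{5.6}$$

*Proof.* Replacing $d$ by $td$ preserves the hypotheses, so we may assume that $t=1$ and $\mu^2\ge mb\|d\|^2$. Put $\varphi(t)=F(x+td)$, $\sigma=\sqrt F/\mu$ and $\theta=3m\sigma$. We have $\theta\|d\|\le3\sqrt{mF/b}=O(F^{1/4})$, so $x+td\in\mathcal N$ for $|t|\le\theta$. On this interval,

$$\varphi\ge0,\qquad|\varphi^{(4)}|\le L_4\|d\|^4\le\frac{\mu^4}{m^2F}=\frac{9\mu^2}{\theta^2}.$$

Also $\varphi(0)=\sigma^2\mu^2$, $\varphi'(0)=-\mu^2$ and $\varphi''(0)\le\mu^2$. The cubic Taylor terms cancel in

$$0\le8\varphi(\sigma)+\varphi(-2\sigma)\le\mu^2\big(9\sigma^2-6\sigma+6\sigma^2+\sigma^2/m^2\big).$$

Thus $\sigma\ge3/8$ and $\theta\ge m\ge6$. Next, expanding $\varphi(-\theta)\ge0$ gives

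$$\frac{\varphi'''(0)}6\le\frac{\mu^2}\theta\Big(\frac1{9m^2}+\frac1\theta+\frac12+\frac38\Big)\le\frac{2\mu^2}m.$$

It follows that

$$\varphi(1)\le F-\frac{\mu^2}2+\frac{2\mu^2}m+\frac{3\mu^2}{8m^2}\le F-\Big(\frac12-\frac3m\Big)\mu^2=F-\alpha\mu^2.$$

For (5.6), take $d=-A^{-1}g/m$. Then $\mu^2=g^{\mathsf T}A^{-1}g/m=m\,d^{\mathsf T}Ad$. Since $H\preceq3A$ and $bI\preceq A$, the first part applies with $t=1$ and gives $0\le F-\alpha\mu^2$. ∎

The bound $\|d\|=O(\operatorname{dist}(x,S))$ is central to local analyses such as [16], where it is deduced from an error bound. It remains true in probability under Assumption 5.1.

**Lemma 5.4.** *The direction $d$ of Algorithm 1 at $x$ satisfies $\mathbb P(\|d\|>t\|h\|)\le Ct^{-1/(4s)}$ for all $t\ge1$.*

*Proof.* Write $g=H\tilde w+(g-H\tilde w)$ as in Lemma 5.2(iv). The regularized matrix satisfies $M\succeq c_2\|g\|I$, so

$$\|d\|\le C\big(\|P^{\mathsf T}M^{-1}PH\|+\|P\|^2\big)\|h\|.$$

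Apply Lemma 2.3 to the first term and Markov's inequality to the second. ∎

### 5.2. Local linear and sub-linear convergence

For $s\le r<n$ and $k\geq2$, define

$$\psi(t)=\pi(\sqrt t),\qquad\omega_k=\begin{cases}k^{-4},&s=r,\\(k\log k)^{-2},&s=r-1,\\k^{-2},&s\le r-2.\end{cases}$$

Direct computation shows that, for small $t>0$ and large $k$,

$$t\psi(t)\text{ is convex},\qquad t^{-1/4}\psi(t)\text{ is non-decreasing},\qquad\psi(\omega_k)\asymp1/k.\tag{5.7}$$

Let $x^+$ be the iterate of Algorithm 1 following $x$, and put $\Delta=\min\{F,\,f(x)-f(x^+)\}$.

**Proposition 5.5.** *For $x\in\mathcal N_\delta\setminus S$, we have $\mathbb E\Delta\ge cF$ if $s>r$, and $\mathbb E\Delta\ge cF\psi(F)$ if $s\le r<n$.*

*Proof.* Lemma 5.2(iii) gives $g\ne0$, so $d\ne0$ almost surely. By (3.1) and Lemma 5.3, backtracking yields

$$f(x)-f(x^+)\ge\alpha\mu^2\min\Big\{1,\frac{\beta\mu^2}{mb\|d\|^2}\Big\}.\tag{5.8}$$

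Let $X=g^{\mathsf T}\mathcal R(A)g$. By (5.6), $X\le mF/\alpha$.

The event $\mathcal G=\{I\preceq PP^{\mathsf T}\preceq2I\}$ has a fixed positive probability and is independent of $V$. On $\mathcal G$, Lemma 5.2(i)–(ii) gives $\Lambda\le6b$ and $\eta\le Cb$. Hence $M\preceq C\,PAP^{\mathsf T}$, and

$$\mu^2\ge cX\quad\text{on }\mathcal G.\tag{5.9}$$

*Case $s>r$.* Lemmas 2.1(ii) and 5.2(iii) give $\mathbb EX\ge c_0F$ for a constant $c_0>0$. Since $X\le mF/\alpha$, we have $\mathbb P(X\ge c_0F/2)\ge\alpha c_0/(2m)$. By independence, $\mathcal G\cap\{X\ge c_0F/2\}$ has probability at least some constant $p_0>0$.

By Lemma 5.4, there is a constant $t$ with $\mathbb P(\|d\|>t\|h\|)\le p_0/2$. So with probability at least $p_0/2$ we have both $\mu^2\ge cF$ and, by (5.1), $b\|d\|^2\le t^2\kappa F$. On this event (5.8) gives $\Delta\ge cF$.

*Case $s\le r<n$.* Let $\mathcal E=\{bZ\le\lambda_-/8\}$, which depends only on $V$. On $\mathcal E$, (3.1) and Lemma 5.2(ii) give

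$$\mu^2\ge d^{\mathsf T}Hd\ge\Big(\frac{\lambda_-}{2Z}-3b\Big)\|d\|^2\ge b\|d\|^2.$$

Thus (5.8) and (5.9) imply $\Delta\ge cX$ on $\mathcal E\cap\mathcal G$. By independence and Lemmas 2.2 and 5.2(iii),

$$\mathbb E\Delta\ge c\,\mathbb E[X\mathbf 1_{\mathcal E}]\ge c\,\pi(b)\,g^{\mathsf T}A^{-1}g\ge cF\psi(F).\qquad∎$$

The points of $S$ are only local minimizers, so a long step could reach a lower part of the graph elsewhere. We therefore put

$$\tau=\inf\{k:x_k\notin\mathcal N\},\qquad F_k=F(x_k)\mathbf 1_{\{k<\tau\}}.$$

If $S$ is the set of all global minimizers and $\{f\le\bar f+\delta\}$ is bounded for some $\delta>0$, then $\tau=\infty$ for every start sufficiently near $S$. We can now state the main theorem.

**Theorem 5.6.** *Under Assumption 5.1 there are $\delta,c,C>0$ such that, for every $x_0\in\mathcal N_\delta$, Algorithm 1 satisfies:*

*(i) if $s>r$, then $\mathbb EF_k\le(1-c)^kF(x_0)$ for all $k\ge0$;*

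*(ii) if $s\le r<n$, then $\mathbb EF_k\le C\omega_k$ for all $k\ge2$.*

*Proof.* The method is monotone, so $x_k\in\mathcal N_\delta$ for $k<\tau$. For such $k$, we have $F_{k+1}\le F_k-\Delta$ whether or not $x_{k+1}\in\mathcal N$. Once $F_k=0$, it stays zero. Proposition 5.5 now gives (i).

For (ii), put $a_k=\mathbb EF_k$, which we may assume positive. Proposition 5.5 and Jensen's inequality give $a_{k+1}\le a_k-ca_k\psi(a_k)$. Hence $\int_{a_{k+1}}^{a_k}dt/(t\psi(t))\ge c$. By (5.7), $\psi(t)\ge\psi(a_k)(t/a_k)^{1/4}$ for $a_k\le t\le\delta$, so

$$ck\le\int_{a_k}^\delta\frac{dt}{t\psi(t)}\le\frac4{\psi(a_k)}.$$

If $a_k\ge\omega_k$, then (5.7) yields $(a_k/\omega_k)^{1/4}\le\psi(a_k)/\psi(\omega_k)\le C$. ∎

In the linear regime, leaving $\mathcal N$ is unlikely and the iterates themselves converge.

**Corollary 5.7.** *Let $s>r$. For $x_0\in\mathcal N_\delta$ we have $\mathbb P(\tau<\infty)\le CF(x_0)^{1/(32s)}$, and almost surely on $\{\tau=\infty\}$ the iterates converge R-linearly to a point of $S$. For arbitrary $x_0$, the same convergence holds almost surely on $\{\operatorname{dist}(x_k,S)\to0\}$.*

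*Proof.* Let $\mathcal B_k=\{k<\tau,\ \|d_k\|>F_k^{1/8}\}$. By Lemma 5.4, the bound $\|h\|=O(F^{1/4})$, Jensen's inequality and Theorem 5.6,

$$\mathbb P(\mathcal B_k)\le C\,\mathbb EF_k^{1/(32s)}\le C\big((1-c)^kF(x_0)\big)^{1/(32s)}.$$

For small $\delta$, leaving $\mathcal N$ requires some $\mathcal B_k$ to occur. Summing proves the first claim.

By the Borel–Cantelli lemma, only finitely many $\mathcal B_k$ occur. Also $\sum_k(1-c/2)^{-k}F_k$ has finite expectation, so $F_k$ decays geometrically almost surely. On $\{\tau=\infty\}$ the step lengths therefore decay geometrically, and the limit lies in $S$. For arbitrary $x_0$, apply this to the process restarted at each fixed time $j$, on the event $\{x_j\in\mathcal N_\delta\}$. ∎

Growth of order below $4$ gives linear convergence for every $s$. This includes the case $r=n$. Write $\lambda_1\ge\dots\ge\lambda_r$ for the positive eigenvalues of $\nabla^2f(z)$, and let $\bar\kappa=\max_{z\in S}(\lambda_1+\dots+\lambda_r)/\lambda_r$.

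**Proposition 5.8.** *Suppose in addition that $F\ge c\operatorname{dist}(\cdot,S)^\rho$ on $\mathcal N$ for some $0<\rho<4$. For every $s\ge1$ and $x_0\in\mathcal N_\delta$, Algorithm 1 satisfies*

$$\mathbb EF_{k+1}\le\Big(1-\frac\alpha{2+\bar\kappa/s}\Big)\mathbb EF_k.$$

*Proof.* Now $\|h\|^4=o(F)$. By (5.3) and $g=\bar Hu+O(\|h\|^2)$, both $\|u\|_{\bar H}^2$ and $g^{\mathsf T}u$ equal $(2+o(1))F$. Fix $\varepsilon>0$, and put $A'=\frac32\bar H+\varepsilon I$ and $X'=g^{\mathsf T}\mathcal R(A')g\le CF/\varepsilon$.

With probability $1-o(1)$ we have

$$M\preceq PA'P^{\mathsf T}\quad\text{and}\quad mb\|d\|^2\le\varepsilon F.$$

The first follows from Lemma 5.2(ii) and $\eta\le Cb(1+\|P\|^2)$. The second follows from Lemma 5.4 and $b\|h\|^2=o(F)$. On this event $\mu^2\ge X'$, and Lemma 5.3 applies with $t=1$ whenever $X'\ge\varepsilon F$. Hence $\mathbb E\Delta\ge\alpha(\mathbb EX'-\varepsilon F)-o(F)$.

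By Lemma 2.1(i) and the Cauchy–Schwarz inequality,

$$\mathbb EX'\ge\frac{(g^{\mathsf T}u)^2}{2u^{\mathsf T}A'u+\|u\|^2\operatorname{tr}A'/s}\ge\Big(\frac{4/3}{2+\bar\kappa/s}-O(\varepsilon)-o(1)\Big)F.$$

Choose first $\varepsilon$ and then $\delta$ small. ∎

**Remark 5.9.** For $S=\{\bar x\}$, the relative decrease in Proposition 5.8 is at least $\alpha s\lambda_r/(3n\lambda_1)$. The one in [9] is at most $\alpha s\lambda_r/(8n\lambda_1)$. For convex problems, dependence on the trace was already known [6].

The proof of Theorem 5.6(i) also works with $P=I_n$, where $\|M^{-1}H\|\le C$ and $X=g^{\mathsf T}A^{-1}g$ hold deterministically. Thus the full-space method of [16] with $\gamma=1$ converges locally Q-linearly in value under Assumption 5.1.

### 5.3. An explicit linear rate

We have not tracked the constant in Theorem 5.6(i). For Algorithm 2 the rate is explicit, and it does not depend on the positive eigenvalues of the Hessian.

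**Theorem 5.10.** *Let Assumption 5.1 hold, let $s>r$, and put $C_1=3+3c_1+4m$. For $x_0\in\mathcal N_\delta$, Algorithm 2 satisfies*

$$\mathbb EF_k\le C\Big(1-\frac\alpha{24C_1}\cdot\frac{s-r}{(n-r)\kappa}\Big)^kF(x_0).$$

*Proof.* Define

$$\Phi_k=\max\Big\{F(x_k),\frac{\nu_k^2}{4m^2\kappa L_4}\Big\}\mathbf 1_{\{k<\tau\}}.$$

Then $F_k\le\Phi_k$, and $\Phi_0\le CF(x_0)$ by Lemma 5.2(i). Condition on the past at a time $k<\tau$, and use the notation of Section 5.1 at $x=x_k$.

By Lemma 5.3, a trial is accepted as soon as $\nu\ge mb$; a zero step is always accepted. So the accepted value satisfies $\nu\le\max\{\nu_k,2mb\}\le2m\sqrt{\kappa L_4\Phi_k}$. Hence

$$\frac{\nu_{k+1}^2}{4m^2\kappa L_4}\le\frac{\Phi_k}4.$$

If $F\le\Phi_k/4$, it follows that $\Phi_{k+1}\le\Phi_k/4$.

Otherwise $\nu\le4mb$. Lemma 5.2(ii) gives $\Lambda_k\le3b$ and $H+(c_1\Lambda_k+\nu)I\preceq C_1A$. The step therefore decreases $f$ by at least $\alpha X/C_1$, where $X=g^{\mathsf T}\mathcal R(A)g$. By (5.6), $\alpha X/C_1\le F/4$, so

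$$\Phi_{k+1}\le\max\{F-\alpha X/C_1,\ \Phi_k/4\}\le\Phi_k-\alpha X/C_1.$$

Finally, Lemmas 2.1(ii) and 5.2(iii) give

$$\mathbb EX\ge\frac{(s-r)F}{6(n-r)\kappa}\ge\frac{(s-r)\Phi_k}{24(n-r)\kappa}.$$

In both cases $\Phi_k$ contracts in conditional expectation by the stated factor. ∎

### 5.4. Impossibility of faster local convergence

A *subspace descent method* is any rule producing

$$x_{k+1}\in x_k+V_k,\qquad f(x_{k+1})\le f(x_k),$$

where $V_k$ is a uniform $s$-dimensional subspace independent of $(x_0,V_0,\dots,V_{k-1},x_k)$. The rule may use the entire past, extra randomness and complete knowledge of $f$. We call it an *Armijo method* if, in addition,

$$f(x_k)-f(x_{k+1})\ge-\alpha\,g_k^{\mathsf T}(x_{k+1}-x_k).$$

Algorithm 1, with any $\gamma$, and Algorithm 2 are Armijo methods.

**Assumption 5.11.** Assumption 5.1 holds with $S=\{\bar x\}$ and $r<n$, and $\{f\le\bar f+\delta\}\subset\mathcal N$ for some $\delta>0$.

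Take $\bar x=0$. Fix a unit vector $e\in\ker\bar H$ and start at $x_0=\varepsilon e$, with $\varepsilon>0$ small. By (5.2) and Taylor's formula, $F(x_0)\le L_4\varepsilon^4/24$. By monotonicity, (5.1) and Lemma 5.2(i), all iterates lie in a convex set

$$\Omega_\varepsilon=\{x:\|x\|\le C\varepsilon,\ \|\Pi_1x\|\le C\varepsilon^2\}.\tag{5.10}$$

On $\Omega_\varepsilon$, Lemma 5.2(i) gives $F=O(\varepsilon^4)$. Lemma 5.2(ii) then gives a constant $C_2$ with

$$\nabla^2f\succeq\tfrac12\bar H-C_2\varepsilon^2I\quad\text{on }\Omega_\varepsilon.\tag{5.11}$$

**Theorem 5.12.** *Let Assumption 5.11 hold and let $s\le r$. There is $c>0$ such that, for every large $k$, some $x_0\in\mathcal N_\delta$ satisfies*

$$\mathbb P\big(F(x_k)\ge c\,\omega_k\big)\ge\tfrac12$$

*for every Armijo method. In particular, Algorithm 1 satisfies*

$$\sup_{x_0\in\mathcal N_\delta}\mathbb E[f(x_k)-f(\bar x)]\asymp\omega_k.$$

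*Proof.* Let $Z_j$ be the variable (2.2) for $V_j$. Put $p_j=x_{j+1}-x_j$ and $D_j=f(x_j)-f(x_{j+1})$. Consider the event

$$\mathcal A=\Big\{\varepsilon^2\sum_{j<k}Z_j\le a\Big\},\qquad a=\min\Big\{1,\frac{\lambda_-}{4C_2},\frac{3\alpha\lambda_-}{4L_4}\Big\}.$$

On $\mathcal A$, (5.11) gives $p_j^{\mathsf T}\nabla^2f\,p_j\ge\lambda_-\|p_j\|^2/(4Z_j)$ throughout $[x_j,x_{j+1}]$, for each $j<k$. Taylor's formula and Armijo's inequality imply

$$\frac{\lambda_-\|p_j\|^2}{8Z_j}\le-D_j-g_j^{\mathsf T}p_j\le\frac{D_j}\alpha.$$

Since $\sum_jD_j\le F(x_0)$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_{j<k}\|p_j\|\Big)^2\le\frac{8F(x_0)}{\alpha\lambda_-}\sum_{j<k}Z_j\le\frac{L_4a}{3\alpha\lambda_-}\varepsilon^2\le\frac{\varepsilon^2}4.$$

Thus $\|x_k\|\ge\varepsilon/2$ and $F(x_k)\ge\tilde C\varepsilon^4/16$ on $\mathcal A$.

By Markov's inequality and Lemma 2.2,

$$\mathbb P(\mathcal A^c)\le\sum_{j<k}\mathbb E\min\{1,\varepsilon^2Z_j/a\}\le Ck\,\psi(\varepsilon^4).$$

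Take $\varepsilon^4=c'\omega_k$ with $c'\le1$. By (5.7), the right side is at most $C(c')^{1/4}$, which is below $1/2$ for small $c'$. The final assertion follows from this bound and Theorem 5.6(ii). ∎

The next result does not need Armijo's inequality. It therefore also covers exact minimization over each subspace.

**Theorem 5.13.** *Let Assumption 5.11 hold, and put $p=\max\{s-r,0\}/(n-r)$. For every subspace descent method started at $x_0=\varepsilon e$ and every fixed $k\ge1$,*

$$\liminf_{\varepsilon\to0}\frac{\mathbb EF(x_k)}{F(x_0)}\ge\frac{24}\kappa(1-p)^{2k}.$$

*Consequently, if $\mathbb EF(x_k)\le C(1-c)^kF(x_0)$ for all $k$ and all $x_0$ near $\bar x$, then $c\le2p$. In particular, no such linear bound holds when $s\le r$.*

*Proof.* The intersection $W_j=V_j\cap\ker\bar H$ is a uniform subspace of $\ker\bar H$ of dimension $\max\{s-r,0\}$. The map $\Pi_1$ is injective on $V_j\cap W_j^\perp$. So there is a finite random variable $Y_j$, depending only on $V_j$, such that

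$$\operatorname{dist}(v,W_j)\le Y_j\|\Pi_1v\|\qquad(v\in V_j).$$

Let $y_j=\Pi_0x_j$, and let $\beta_j=\operatorname{dist}(y_j/\|y_j\|,W_j)\in[0,1]$, using $e$ as the unit vector if $y_j=0$. Conditionally on the past, $\beta_j^2$ has mean $1-p$.

Apply the last display to $v=x_{j+1}-x_j$. With (5.10), it gives

$$\|y_{j+1}\|\ge\operatorname{dist}(y_{j+1},W_j)\ge\beta_j\|y_j\|-CY_j\varepsilon^2.$$

By induction, $\|y_k\|/\varepsilon\ge\prod_{j<k}\beta_j-C\varepsilon\sum_{j<k}Y_j$. Hence

$$\frac{\mathbb E\|y_k\|^2}{\varepsilon^2}\ge(1-p)^k-2\,\mathbb E\min\Big\{1,C\varepsilon\sum_{j<k}Y_j\Big\}.$$

The last term tends to zero by dominated convergence. The first claim follows from $\mathbb EF(x_k)\ge\tilde C(\mathbb E\|y_k\|^2)^2$ and $F(x_0)\le L_4\varepsilon^4/24$. For the second, take $k$-th roots and let $k\to\infty$ to get $1-c\ge(1-p)^2\ge1-2p$. ∎

Finally, no proper subspace dimension suffices in general beyond fourth-order growth. We write $x^{(i)}$ for the coordinates of $x$.

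**Proposition 5.14.** *Let $\rho>4$, $0\le r<n$ and $s<n$. The convex function*

$$f(x)=\sum_{i\le r}(x^{(i)})^2+\sum_{r<i<n}(x^{(i)})^4+|x^{(n)}|^\rho$$

*has growth of order $\rho$ and Hessian rank $r$ at $0$. It is $C^4$, and is a polynomial when $\rho$ is an even integer. Every subspace descent method started at $x_0=\varepsilon e_n$ satisfies $\mathbb Ef(x_k)/f(x_0)\to1$ as $\varepsilon\to0$, for each fixed $k$. Hence no linear bound as in Theorem 5.13 holds.*

*Proof.* For $\varepsilon\le1$, monotonicity gives $|x_j^{(i)}|\le\varepsilon^{\rho/4}$ for all $j$ and all $i<n$. Almost surely $e_n\notin V_j$, so deleting the last coordinate is injective on $V_j$. Thus $\|x_{j+1}-x_j\|\le Y_j\varepsilon^{\rho/4}$ for a finite $Y_j$ depending only on $V_j$. Since $\rho/4>1$, we get $x_k^{(n)}/\varepsilon\to1$ in probability. Conclude with $|x_k^{(n)}/\varepsilon|^\rho\le f(x_k)/f(x_0)\le1$. ∎

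## 6. Illustration

### 6.1. Overparameterized matrix factorization

Let $M_*\in\mathbb R^{p\times p}$ be positive semidefinite of rank $\ell_*$, and consider

$$f(X)=\|XX^{\mathsf T}-M_*\|_F^2,\qquad X\in\mathbb R^{p\times\ell},\quad\ell_*<\ell\le p.$$

The solution set $S=\{X:XX^{\mathsf T}=M_*\}$ is compact. The function has fourth-order growth, but not quadratic growth, around $S$ [5], so the PL inequality fails.

At $X\in S$ the Hessian is the quadratic form $D\mapsto2\|XD^{\mathsf T}+DX^{\mathsf T}\|_F^2$. The range of $D\mapsto XD^{\mathsf T}+DX^{\mathsf T}$ consists of the symmetric matrices whose block on $\ker M_*$ vanishes. Hence

$$r=p\ell_*-\ell_*(\ell_*-1)/2.$$

By Theorem 5.6, RS-RNM converges locally linearly as soon as $s\ge r+1$. This threshold does not depend on the overestimated rank $\ell$. For a rank-one target, $p+1$ random directions suffice among $n=p\ell$ variables.

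### 6.2. Choice of $s$ and $\gamma$

The condition $s\ge r$ used for rank-deficient problems in [9, 13] is one dimension short under Assumption 5.11. At $s=r$ the worst-case rate is $k^{-4}$, while at $s=r+1$ it is linear. For $s\ge2r$ with $s>r$, Theorem 5.10 gives a local iteration count of $O((n/s)\kappa\log(1/\varepsilon))$.

The exponent $\gamma$ also matters. For $f(x)=\|x\|^4$, Algorithm 1 has

$$\|d_k\|\le\|P_k\|^2\|g_k\|^{1-\gamma}/c_2=O\big(\|P_k\|^2\|x_k\|^{3-3\gamma}\big).$$

If $\gamma<2/3$, the step is negligible compared with $\|x_k\|$ near the solution, which rules out a linear rate even for $s=n$. This includes the value $\gamma=1/2$ used in the experiments of [9].

## 7. Conclusions

We extended the local linear convergence of RS-RNM from growth of order below $3$ to growth of order $4$, for smooth objectives with singular Hessians and possibly non-isolated minimizers. At a unique degenerate minimizer with this growth, a uniform linear rate holds exactly when the subspace dimension exceeds the Hessian rank. Below that threshold, the worst-case rates are exactly $k^{-4}$, $(k\log k)^{-2}$ and $k^{-2}$.

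Two questions remain open. Our lower bounds let the starting point depend on the horizon, so they do not determine the asymptotics of a single fixed run. Also, Theorems 5.10 and 5.13 match in $n$, $r$ and $s$, but leave the optimal dependence on $\kappa$ undetermined.
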